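# LIMITS OF THE WILKS PHENOMENON FOR GENERALIZED LIKELIHOOD RATIOS BUILT FROM CONVEX DISPERSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wilcoxon-type generalized likelihood ratio of Feng, Wang, Zhang, and Zou (2016) has a null limit free of the error distribution only after division by the Wilcoxon parameter. The least-squares ratio needs no such factor. We ask whether a better dispersion function could remove it. We consider all convex dispersions bounded by a multiple of the standard deviation, with i.i.d. errors and balanced series fits of dimension $k\asymp n^a$. If, for one $a<1/2$, the ratio of minimized dispersions has the same first-order null limit as least squares under every regular error distribution, then the dispersion is a multiple of the standard deviation. Allowing another scale constant does not help if it must also serve for some $a\in(1/2,3/4)$. We also bound the size of the failure, for $1/2<a<3/4$, and for $a<1/2$ when the dispersion is differentiable. The scale of the null distribution is at least one under normal errors, while its infimum over error distributions is at most $2\delta$. Here $\delta$ is an explicit index that vanishes for the Wilcoxon and Walsh-average dispersions. An example shows that the constant 2 is best possible as $\delta\to0$.

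*Key words and phrases:* Dispersion function, Fisher information, generalized likelihood ratio, least favorable distribution, rank regression, Wilks phenomenon.

## 1. Introduction

A nonparametric test is easiest to use when its null distribution involves nothing unknown. Consider the varying-coefficient model

$$Y=\alpha(U)+\boldsymbol A(U)^T\boldsymbol X+\varepsilon, \tag{1.1}$$

where the error has distribution $G$ and density $g$. For hypotheses about $(\alpha,\boldsymbol A)$, Fan, Zhang, and Zhang (2001) introduced the generalized likelihood ratio (GLR)

$$\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}. \tag{1.2}$$

It uses only the two fitted values of the criterion, and its null limit does not depend on $G$. This is known as the Wilks phenomenon.

Feng, Wang, Zhang, and Zou (2016) made the test robust by replacing the sum of squares with a sum of absolute Walsh averages. Their Wilks theorem concerns the drop in this dispersion divided by a functional of $G$. For symmetric errors the functional is the Wilcoxon parameter $\tau=(\sqrt{12}\int g^2)^{-1}$. One must therefore estimate $\tau$, or resample as they do. Taking the ratio of the two dispersions, as in (1.2), leaves the factor $\tau/(\sqrt3E|\varepsilon_1-\varepsilon_2|)$. This equals $\pi/3$ for normal, $1$ for logistic, and $8/9$ for double exponential errors. Since the degrees of freedom diverge, even a small error in the factor sends the size of the test to zero or one.

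Such factors are familiar for a given loss or score function. See McKean and Hettmansperger (1976) for the rank dispersions of Jaeckel (1972), Schrader and Hettmansperger (1980) for M-tests, Kent (1982) for misspecified likelihoods, and Mammen (1989) for increasing dimension. Feng, Kao, Xu, and Samworth (2024) constructed an optimal convex loss for which the corresponding factor is one. That loss depends on $G$ and has to be estimated.

These results leave open whether a single robust criterion can calibrate itself as (1.2) does. A general convex dispersion is a supremum of rank dispersions, so its score function changes with the data. The standard deviation is of this kind, and its score changes in just the way that keeps the factor constant.

We show, for series fits and under the conditions of Theorem 1, that no other convex dispersion does so. We then bound how far the factor must vary, and construct dispersions that attain the bound asymptotically. The proofs rest on expansions that hold uniformly over monotone scores of bounded $L^2$ norm, so they also cover nondifferentiable dispersions. We know of no earlier characterization or bound over this class.

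## 2. Methodology

### 2.1. Test statistic and its null behavior

We condition on the covariates and test the hypothesis $H_0$ that $(\alpha,\boldsymbol A)$ equals a given pair, up to an additive constant in $\alpha$. The free constant absorbs the location of the errors, so no symmetry is needed. After subtracting the hypothesized regression, we may take $Y=\varepsilon\in\mathbb R^n$ under $H_0$.

The alternative is fitted over a linear space $S\subset\mathbb R^n$ of dimension $k+1$ that contains the constant vector $\mathbf 1$. Splines or piecewise polynomials with knot spacing $h$ give $k\asymp1/h$. Let $P$ be the orthogonal projection onto $S\cap\mathbf 1^\perp$.

A dispersion $D$ is a function on distributions with finite variance. We write $D(X)$ for its value at the law of a random variable $X$, and $D(e)$ for its value at the empirical law of $e\in\mathbb R^n$. Maximizing the artificial likelihood $s^{-n}\exp\{-nD(Y-f)/s\}$ over $s>0$ and $f$ gives the statistic

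$$\lambda_n=n\log\frac{D(Y)}{\inf_{f\in S}D(Y-f)}. \tag{2.1}$$

When $D$ is the standard deviation $\sigma$, this is (1.2). Every scale-invariant function of the two minimized dispersions is a function of $\lambda_n$.

We use the following conditions.

**(C1)** $D(cX+b)=cD(X)$ for $c\ge0$ and $b\in\mathbb R$, and $D(X_1+X_2)\le D(X_1)+D(X_2)$ for all jointly distributed $X_1,X_2$. For some $M<\infty$, $0<D(X)\le M\sigma(X)$ for all nonconstant $X$.

**(C2)** $k\asymp n^a$ for some $a\in(0,1)$, and $\max_iP_{ii}=O(k/n)$. We call such a sequence of spaces a *design of order $a$*.

**(C3)** The errors are i.i.d. with finite variance and an absolutely continuous density $g$, and $I(G)=\int g'^2/g<\infty$.

**(C3′)** Condition (C3) holds, $\{g>0\}$ is an interval, and $Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$.

Functionals like those in (C1) are called law-invariant deviation measures in risk theory (Rockafellar, Uryasev, and Zabarankin (2006)). Examples are Jaeckel's dispersions with square-integrable scores, the $L^q$ dispersions for $1\le q\le2$, and

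$$D_{\rm W}(X)=E|X-X'|,\qquad D_{\rm R}(X)=\min_bE|X+X'-2b|,$$

where $X'$ is an independent copy of $X$. Apart from normalization and the weight of the diagonal terms, $D_{\rm W}$ and $D_{\rm R}$ are the criteria $W_n$ and $R_n$ of Feng et al. (2016) with the intercept fitted.

Let $Q$ be the quantile function of $G$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. A *score* is a nondecreasing $w\in L^2(0,1)$ with $\int w=0$. Put $D_w(G)=\langle w,Q\rangle$, and let $\mathcal W$ be the set of scores with $D_w\le D$. Under (C1),

$$D(G)=\max_{w\in\mathcal W}D_w(G). \tag{2.2}$$

This is a representation of the type of Kusuoka (2001); Appendix A recalls the proof. Some statements use a further condition.

**(C4)** If $G$ satisfies (C3′), every sequence $w_n\in\mathcal W$ with $D_{w_n}(G)\to D(G)$ converges in $L^2$.

This is the dual form of Fréchet differentiability of $D$ at $G$. It holds for $D_{\rm W}$ and $D_{\rm R}$. Indeed, their scores are bounded by 2, so $\mathcal W$ is compact, and they are Gâteaux differentiable at continuous laws, so the maximizer in (2.2) is unique.

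Suppose that $2\lambda_n/\kappa$ is approximately $\chi^2_k$ under $H_0$, with a constant $\kappa$ that is free of $G$. Then, in particular,

$$2\lambda_n/k\xrightarrow{p}\kappa\quad\text{under }H_0,\text{ for every }G\text{ satisfying (C3′)}. \tag{2.3}$$

Least squares satisfies (2.3) with $\kappa=1$. Our first result assumes only this weak form of the Wilks phenomenon.

**Theorem 1.** *Suppose (C1) holds, and (2.3) holds along one design of order $a<1/2$. Suppose also that at least one of the following is true:*

*(i) $\kappa=1$;*

*(ii) (C4) holds;*

*(iii) (2.3) holds with the same $\kappa$ along one design of order in $(1/2,3/4)$.*

*Then $D$ is a constant multiple of the standard deviation, and $\kappa=1$.*

**Remark 1.** The bandwidth condition (A6) of Feng et al. (2016) allows $h=n^{-a}$ for all $a\in(2/9,2/3)$. By case (iii), only least squares can have a Wilks theorem for (2.1) over that range, whatever fixed scale constant is used. Cases (i) and (iii) require no smoothness of $D$.

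### 2.2. A bound on the calibration error

To measure the failure, define

$$\mu_D=\inf_G\frac{D(G)}{\sigma(G)},\qquad \nu_D=\inf_GD(G)\sqrt{I(G)},\qquad \delta(D)=\frac{\mu_D}{\nu_D}.$$

The first infimum is over nondegenerate laws with finite variance, and the second is over laws satisfying (C3). We have $\nu_D>0$ (Appendix A), and $0\le\delta(D)\le1$ because $\sigma^2I\ge1$.

Among laws with $D\le1$, the standard deviation has supremum $1/\mu_D$, and the Fisher scale $I^{-1/2}$ has supremum $1/\nu_D$. Rare outliers inflate the first scale but not the second. Thus $1/\delta(D)$ measures how far $D$ tolerates outliers.

For least squares, $\delta=1$. We have $\delta(D)=0$ exactly when $D$ is not bounded below by a positive multiple of $\sigma$. Two-point laws with one vanishing mass show that this is so for $D_{\rm W}$, $D_{\rm R}$, Jaeckel's dispersions, and the $L^q$ dispersions with $q<2$.

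**Theorem 2.** *Suppose (C1) and $H_0$ hold.*

*(i) For normal errors, $2\lambda_n/k\ge1-o_p(1)$ along every design satisfying (C2).*

*(ii) For every $\kappa_0>\min\{1,2\delta(D)\}$ there is a law $G$ satisfying (C3′), depending only on $D$ and $\kappa_0$, under which*

$$2\lambda_n/k\le\kappa_0+o_p(1)$$

*along every design of order $a\in(1/2,3/4)$. Under (C4), the same holds along every design of order $a<1/2$.*

The null scale therefore varies with $G$ by a factor of at least $1/\{2\delta(D)\}$. When $\delta(D)=0$, it is not even determined up to a bounded factor.

**Corollary 1.** *Suppose (C1) holds, $\delta(D)<1/2$, and the design is covered by Theorem 2(ii). There is a law $G$ satisfying (C3′) with the following property. If nonrandom critical values $c_n$ satisfy $\limsup\Pr(\lambda_n>c_n)<1$ under $H_0$ with normal errors, then $\Pr(\lambda_n>c_n)\to0$ under $H_0$ with errors from $G$.*

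### 2.3. Dispersions that attain the bound

For $0<\omega<1$, let $\rho_1$ be the even convex function with $\rho_1(0)=\rho_1'(0)=0$ defined as follows. On $x>0$,

$$\rho_1''=\min\Big\{\frac{\pi}{4\omega}(4\omega^2+\rho_1'^2),\ \omega^{-1/4}\Big\} \tag{2.4}$$

until $\rho_1'$ reaches $\omega^{-1/8}$, and $\rho_1'$ is constant afterwards. Near the origin, $\rho_1'(x)=2\omega\tan(\pi x/2)$. Put

$$\rho(x)=\rho_1(x)+\omega^2x^2,\qquad D_\omega(X)=\inf\Big\{s>0:\min_bE\rho\Big(\frac{X-b}{s}\Big)\le1\Big\}.$$

**Theorem 3.** *The dispersion $D_\omega$ satisfies (C1), and $\delta(D_\omega)\sim\omega/\pi$ as $\omega\to0$. For all sufficiently small $\omega$, all designs satisfying (C2), and all $G$ satisfying (C3), we have under $H_0$*

$$2\lambda_n/k\ge\kappa_\omega-o_p(1),\qquad \kappa_\omega=\frac{2\omega}{(\pi+2\omega)(1+\omega^{1/4})}.$$

*Since $\kappa_\omega/\delta(D_\omega)\to2$, the constant 2 in Theorem 2 cannot be lowered.*

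**Remark 2.** The tangent is proportional to the score of the density $\cos^2(\pi x/2)$, which has the least Fisher information among laws on $[-1,1]$; see Huber (1974). The linear part of $\rho_1$ keeps the bulk of the residuals near this interval. The small quadratic term controls remote outliers.

## 3. Discussion

Our results do not affect the validity of estimating $\tau$, or of the bootstrap. They show that, under the stated conditions, no change to another robust convex dispersion makes such a step unnecessary.

We have treated series fits, for which (2.1) is a true ratio of maximized artificial likelihoods. Local polynomial fits and nonconvex criteria are not covered. Two questions remain within the convex class. We do not know whether a nondifferentiable dispersion can satisfy (2.3) with $\kappa>1$ when only orders $a<1/2$ are used. We also do not know the best bound in Theorem 2 when $\delta$ is not small.

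## Appendix A: Notation and preliminary facts

For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For random variables, $\|\cdot\|_m$ is the $L^m$ norm. We write $X_n\prec b_n$ if $\Pr(|X_n|>n^\epsilon b_n)=O(n^{-m})$ for all $\epsilon,m>0$. This follows if $\|X_n/b_n\|_m\le C_m$ for every $m$, and it is preserved by uniform union bounds over $n$ indices.

**Cited inequalities.**

**(T1)** For independent centered vectors in a Euclidean space of any dimension,
$$\big\||\textstyle\sum X_i|\big\|_m\le C_m\big\{(\sum E|X_i|^2)^{1/2}+\|\max_i|X_i|\|_m\big\}$$
(Ledoux and Talagrand (1991, Theorem 6.20)).

**(T2)** The $L^m$ norm of the supremum of a centered sum of independent processes is at most twice that of the uncentered sum with independent random signs $\varsigma_i$. For 1-Lipschitz $\phi_i$ with $\phi_i(0)=0$,
$$\big\|\sup_f|\textstyle\sum\varsigma_i\phi_i(f_i)|\big\|_m\le2\big\|\sup_f|\sum\varsigma_if_i|\big\|_m$$
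(Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)).

**(T3)** For independent $\varepsilon_i$ and an independent copy $\varepsilon^*$, $\|\sum_{i\ne l}\phi_{il}(\varepsilon_i,\varepsilon_l)\|_m\le C\|\sum_{i\ne l}\phi_{il}(\varepsilon_i,\varepsilon_l^*)\|_m$ (de la Peña and Giné (1999, Theorem 3.1.1)).

**(T4)** If $\psi$ is a uniform random permutation of a fixed vector with sum zero, and $z$ is fixed, then
$$\Pr(|z^T\psi|\ge x)\le C\exp\Big\{-\frac{cx^2}{|z|^2|\psi|^2/n+x|z|_\infty|\psi|_\infty}\Big\}$$
with universal constants (Bercu, Delyon, and Rio (2015, Theorem 4.3)).

**Projections.** If $\xi$ has exchangeable coordinates, the mean of $|P\xi|^2$ given their unordered values is $k|\xi-\bar\xi\mathbf 1|^2/(n-1)$. Hence

$$|\xi|^2=o_p(n)\ \Longrightarrow\ |P\xi|^2=o_p(k). \tag{A.1}$$

For i.i.d. pairs $(\xi_i,\zeta_i)$ with finite variances,

$$\xi^TP\zeta/k\xrightarrow{p}\operatorname{cov}(\xi_1,\zeta_1). \tag{A.2}$$

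For bounded variables this holds because $\xi^TP\zeta$ has variance $O(k)$. The general case follows by truncation.

**Scores.** The set $\mathcal W$ is closed and convex. For $w\in\mathcal W$ we have $\|w\|^2\le D(w)\le M\|w\|$, so $\|w\|\le M$ and $\mathcal W$ is weakly compact.

To prove (2.2), regard $D$ as a continuous sublinear functional on $L^2(0,1)$. The Hahn–Banach theorem gives $v$ with $\langle v,\cdot\rangle\le D$ and equality at $Q$. Necessarily $\int v=0$. Write $v=w\circ T$, with $w$ nondecreasing and $T$ measure preserving. Law invariance gives $w\in\mathcal W$, and the rearrangement inequality gives $\langle w,Q\rangle\ge\langle v,Q\rangle$.

Put $A_w(u)=\int_u^1w$. For a score $w\ne0$, this function is concave, vanishes at 0 and 1, and is at least $c\min(u,1-u)$ for some $c>0$. Moreover,

$$D_w(G)=\int A_w\,dQ=\int A_w(G(x))\,dx,\qquad |w(u)|\le\frac{\|w\|}{\sqrt{\min(u,1-u)}}. \tag{A.3}$$

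Under (C3), $\sup g\le\sqrt{I(G)}$ and $g'\in L^2$, so $g$ is Hölder of order $1/2$. The first bound and (A.3), with one fixed $w\neq0$, give $\nu_D>0$.

Under (C3′), $J=g\circ Q$ is positive on $(0,1)$, vanishes at the endpoints, and has $\|J'\|^2=I(G)$. Define

$$\gamma_w=\gamma_w(G)=\int J\,dw=-\langle w,J'\rangle .$$

This is weakly continuous in $w$, and positive for $w\ne0$.

If $|f|^2=o_p(n)$, the empirical quantile function of $\varepsilon-f$ tends to $Q$ in $L^2$. Hence $D_w(\varepsilon-f)\to D_w(G)$ in probability, uniformly on $\mathcal W$. Weak compactness then gives the following fact.

**(F)** If all maximizers in (2.2) have the same value $\gamma$ of $\gamma_w$, and $w_n$ maximizes $D_w(\varepsilon-f)$, then $D_{w_n}(G)\to D(G)$ and $\gamma_{w_n}\to\gamma$ in probability.

To ensure measurability, random maximizers may be chosen to within $1/n$ from a countable dense subset of $\mathcal W$. This affects none of the estimates below.

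**An exact expansion.** Define

$$r(x,d)=(x-d)_+-(x-d)1\{x>0\},\qquad R_q(f)=\sum_ir(\varepsilon_i-q,f_i).$$

The function $r$ is convex and 1-Lipschitz in $d$, and $0\le r(x,d)\le|d|1\{|x|\le|d|\}$.

For a score $w$, let $\bar w_i$ be its average over $((i-1)/n,i/n)$. Put $d_j=\bar w_{j+1}-\bar w_j\ge0$ and $\psi_i=\bar w_{\operatorname{rank}(\varepsilon_i)}$. Then

$$n\{D_w(\varepsilon)-D_w(\varepsilon-f)\}=\psi^Tf-\sum_{j=1}^{n-1}d_j\Gamma_j(f),\qquad \Gamma_j(f)=\min_bR_{\varepsilon_{(j)}}(f+b\mathbf 1). \tag{A.4}$$

Indeed, $nD_w(e)=\bar w_1\sum e_i+\sum d_jT_j(e)$, where $T_j(e)=\min_x\{(n-j)x+\sum(e_i-x)_+\}$ is the sum of the $n-j$ largest coordinates. Setting $e=\varepsilon-f$ and $x=\varepsilon_{(j)}+b$ gives $T_j(e)=\sum e_i1\{\varepsilon_i>\varepsilon_{(j)}\}+\Gamma_j(f)$, and (A.4) follows.

Let $v_j=\min(j,n-j)/n$. Under (C3′), for each $c>0$ and uniformly over scores with $\|w\|\le M$,

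$$\sum d_j\sqrt{v_j}=O(\sqrt{\log n}),\qquad \sum d_jJ(j/n)=\gamma_w+o(1),\qquad \sum_{v_j<n^{-c}}d_jJ(j/n)=o(1). \tag{A.5}$$

Each follows by summation by parts. The first then uses the Cauchy–Schwarz inequality, and the second uses the $L^2$ convergence of the cell averages of $J'$. For the third, the sum over $j/n\le u<1/2$ is at most $2M(\int_0^uJ'^2)^{1/2}$, by (A.3) and $J(u)^2\le u\int_0^uJ'^2$. The other tail is symmetric.

## Appendix B: Uniform expansions

Throughout this appendix (C2) holds. Let $\eta=n^{-\vartheta}$, where $0<\vartheta<(1-a)/2$. Let $\ell(d)=d^2/2$ for $|d|\le\eta$, and $\ell(d)=\eta|d|-\eta^2/2$ otherwise. For a fixed $L$, put

$$H(f)=\sum\ell(f_i),\qquad \mathcal K=\{f\in S:H(f)\le Lk\}.$$

Let $R^\eta_q$ be the part of the sum $R_q$ with $|\varepsilon_i-q|\le\eta$. If $|f|_\infty\le\eta$, then $R_q^\eta(f)=R_q(f)$ and $H(f)=|f|^2/2$.

**Lemma 1.** *Under (C3), there is $c>0$ such that $Z_q=\sup_{f\in\mathcal K}|R_q^\eta(f)-g(q)H(f)|$ satisfies $\sup_q\|Z_q\|_m\le C_mkn^{-c}$ for every $m$. Under (C3′), $c$ can be chosen so that also*

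$$\max_j\sup_{f\in\mathcal K}|R^\eta_{\varepsilon_{(j)}}(f)-J(j/n)H(f)|=O_p(kn^{-c}). \tag{B.1}$$

**Proof.** For $d>0$, the mean of a summand is
$$\int_0^{\min(d,\eta)}(d-x)g(q+x)\,dx=\{g(q)+O(\sqrt\eta)\}\ell(d).$$
The case $d<0$ is the same. The bias is therefore $O(k\sqrt\eta)$ on $\mathcal K$.

Let $\Pi$ be the projection onto $S$; its entries are $O(k/n)$. Splitting the coordinates of $f$ at $\eta$ gives

$$\sup_{f\in\mathcal K}|z^Tf|\le\sqrt{2Lk}\,|\Pi z|+2Lk|\Pi z|_\infty/\eta. \tag{B.2}$$

By (T2), the centered part is bounded in $L^m$ by a multiple of (B.2) with $z_i=\varsigma_i1\{|\varepsilon_i-q|\le\eta\}$. By (T1), $\||\Pi z|\|_m\le C_m\sqrt{k\eta}$ and $\||\Pi z|_\infty\|_m\le C_{m,\epsilon}n^\epsilon\sqrt{k/n}$. This proves the first claim.

For $q=\varepsilon_l$, condition on $\varepsilon_l$ and replace the $l$th error in the sum by an independent copy. The sum changes by at most $\sup_{\mathcal K}|f_l|$, which is $O\{k/\sqrt n+k^2/(n\eta)\}$ by (B.2). Taking $m$ large gives $\max_lZ_{\varepsilon_l}=O_p(kn^{-c})$ with a smaller $c$. Finally, $g(\varepsilon_{(j)})=J(G(\varepsilon_{(j)}))=J(j/n)+O_p(n^{-1/4})$ uniformly in $j$, because $J$ is Hölder of order $1/2$. □

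**Lemma 2.** *Suppose (C3′) holds. Let $w_n$ be scores that depend on the data only through the order statistics, with $\|w_n\|\le M$ and $\gamma_{w_n}\to\gamma>0$ in probability. Assume either that $a<1/2$, or that $a<3/4$ and $\sup|w_n|\le Mn^{1/4}$. With $\psi$ formed from $w_n$,*

$$\sup_{f\in S}n\{D_{w_n}(\varepsilon)-D_{w_n}(\varepsilon-f)\}\le\frac{|P\psi|^2}{2\gamma}+o_p(k),\qquad E|P\psi|^2\le\frac{M^2kn}{n-1}.$$

*If $\|w_n-w\|\to0$ in probability for a fixed $w$, then $|P\psi|^2/k\to\|w\|^2$ in probability.*

**Proof.** Given the order statistics, $\psi$ is a uniform permutation of $(\bar w_i)$. This gives the bound on the mean.

The empirical quantile function of the variables $w(G(\varepsilon_i))$ tends to $w$ in $L^2$. So if $w_n\to w$, then $\sum\{\psi_i-w(G(\varepsilon_i))\}^2=o_p(n)$. The last claim follows from (A.1) and (A.2).

We always have $|\psi|_\infty\le M\sqrt n$. In both cases of the lemma, $(k/n)|\psi|_\infty$ is therefore bounded by a negative power of $n$. By (T4), $|P\psi|_\infty\prec\sqrt{k/n}+(k/n)|\psi|_\infty$. We choose $\vartheta$ so small that $|P\psi|_\infty=o_p(\eta)$.

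Put $\bar H(f)=\min_bH(f+b\mathbf 1)$. We have $R_q\ge R_q^\eta$, and $R_q$ is nondecreasing along rays from the origin. Thus (B.1) gives, uniformly in $j$ and $f\in S$,

$$\Gamma_j(f)\ge J(j/n)\min\{\bar H(f),Lk\}-O_p(kn^{-c}).$$

Use this bound when $v_j\ge n^{-c}$; the corresponding $d_j$ sum to $O(n^{c/2})$. For the other $j$, use $\Gamma_j\ge0$. By (A.5), the left side $\Delta(f)$ of (A.4) satisfies

$$\Delta(f)\le(P\psi)^Tf-\gamma\min\{\bar H(f),Lk\}+o_p(k)$$

uniformly on $S$.

Now $xd\le t\ell(d)+x^2/(2t)$ whenever $|x|\le t\eta$. Since $P\psi\perp\mathbf 1$, with probability tending to one,

$$(P\psi)^Tf\le t\bar H(f)+|P\psi|^2/(2t)\quad\text{for all }f\text{ and }t\ge\gamma/2.$$

Taking $t=\gamma$ gives the asserted bound on $\{\bar H\le Lk\}$.

Taking $t=\gamma/2$ gives $\Delta\le-\gamma Lk/4+o_p(k)$ on $\{\bar H=Lk\}$, provided that $|P\psi|^2\le\gamma^2Lk/4$. This proviso has probability at least $1-C/L$. The function $\Delta$ is concave and $\Delta(0)=0$, so if it is negative on $\{\bar H=Lk\}$ it is also negative on $\{\bar H>Lk\}$. As $L$ is arbitrary, the lemma follows. □

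**Lemma 3.** *Let $G$ be the law of $V+\sqrt tZ$, where $V$ is bounded and centered, $Z$ is an independent standard normal variable, and $t>0$. Fix $b>0$ and put $f=bP\varepsilon$. Uniformly over scores with $\|w\|\le M$,*

$$n\{D_w(\varepsilon)-D_w(\varepsilon-f)\}\ge k\{bD_w(G)-b^2\sigma^2(G)\gamma_w/2\}-o_p(k).$$

**Proof.** We treat the two terms of (A.4) in turn.

*The linear term.* Let $N=P-k(n-1)^{-1}(I_n-\mathbf 1\mathbf 1^T/n)$. Then $N\mathbf 1=0$ and $\operatorname{tr}N=0$. The diagonal entries and squared column norms of $N$ are $O(k/n)$. With $\xi_i(q)=1\{\varepsilon_i>q\}-1+G(q)$,

$$\psi^TP\varepsilon=\frac{kn}{n-1}D_w(\varepsilon)+\sum_jd_j\,\xi(\varepsilon_{(j)})^TN\varepsilon .$$

Fix $q$ and let $v=\min\{G(q),1-G(q)\}$. The diagonal part of $\xi(q)^TN\varepsilon$ has mean zero, and $E\xi_i^2\varepsilon_i^2\le C\sqrt v$. By (T1), its $L^m$ norm is $O(kv^{1/4}n^{-1/2}+\sqrt{k/n})$.

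Let $N^\circ$ be the off-diagonal part of $N$. By (T3), the sub-Gaussian tails of the errors, and (T1),

$$\|\xi^TN^\circ\varepsilon\|_m\le C_m\big\||N^\circ\xi|\big\|_m\le C_m(\sqrt{kv}+\sqrt{k/n}).$$

For $q=\varepsilon_l$, replace the $l$th error by an independent copy in both vectors, obtaining $\tilde\xi$ and $\tilde\varepsilon$. The preceding bounds apply to these, given $q$. The change in the bilinear form is
$$(\xi_l-\tilde\xi_l)(N\varepsilon)_l+(\varepsilon_l-\tilde\varepsilon_l)(N\tilde\xi)_l\prec\sqrt{k/n}.$$

The moments of uniform order statistics give $\min\{G(\varepsilon_{(j)}),1-G(\varepsilon_{(j)})\}\prec v_j$. Since $v_j\ge1/n$, we obtain

$$\xi(\varepsilon_{(j)})^TN\varepsilon\prec k\sqrt{v_j}\,(k^{-1/2}+n^{-1/4}).$$

By (A.5), $\psi^Tf=bkD_w(G)+o_p(k)$ uniformly in $w$.

*The quadratic term.* We have $|f|_\infty\prec\sqrt{k/n}$ and $|f|^2=b^2\sigma^2(G)k+o_p(k)$. For $v_j\ge n^{-c}$, (B.1) gives

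$$\Gamma_j(f)\le R_{\varepsilon_{(j)}}(f)\le J(j/n)|f|^2/2+O_p(kn^{-c/2})\sqrt{v_j}.$$

For the remaining $j$, note that $|g'(x)/g(x)|\le C(1+|x|)$. Thus $g$ changes by a bounded factor within distance $1/(1+|q|)$ of $q$, and
$$g(q)\le C(1+|q|)\min\{G(q),1-G(q)\}.$$
Since $\max|\varepsilon_i|\prec1$, it follows that $g\prec v_j$ within distance $x_n=n^\epsilon\sqrt{k/n}$ of $\varepsilon_{(j)}$, for small $\epsilon$.

Conditioning on each $\varepsilon_l$ and using binomial tails, the number of errors within $x_n$ of $\varepsilon_{(j)}$ is $\prec1+nx_nv_j$. When $|f|_\infty\le x_n$, only these errors contribute to $R_{\varepsilon_{(j)}}(f)$, and each contributes at most $x_n$. Hence, for $v_j<n^{-c}$,

$$\Gamma_j(f)\prec\sqrt{k/n}+kv_j\le k\sqrt{v_j}\,(k^{-1/2}+n^{-c/2}).$$

Now (A.5) gives $\sum d_j\Gamma_j(f)\le\gamma_w|f|^2/2+o_p(k)$. □

## Appendix C: Proofs of the theorems

Write $\Delta_n=n\{D(\varepsilon)-\inf_{f\in S}D(\varepsilon-f)\}$. Then $\lambda_n\ge\Delta_n/D(\varepsilon)$. If either $\lambda_n$ or $\Delta_n$ is $O_p(k)$, then $\lambda_n=\Delta_n/D(G)+o_p(k)$.

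Let $G$ be as in Lemma 3, and suppose that all maximizers at $G$ have $\gamma_w=\gamma$. Take $b=D(G)/\{\sigma^2(G)\gamma\}$, and let $w_n$ maximize $D_w(\varepsilon-bP\varepsilon)$. Since $D(\varepsilon)\ge D_{w_n}(\varepsilon)$, Lemma 3 and (F) give

$$\frac{2\lambda_n}k\ge\frac{D(G)}{\sigma^2(G)\gamma}-o_p(1). \tag{C.1}$$

The next lemma constructs the least favorable law. Its first case is the maximum entropy law for a deviation measure, studied by Grechuk, Molyboha, and Zabarankin (2009). The second case forces most of the dispersion into a direction in which $D/\sigma$ is small.

**Lemma 4.** *Suppose (C1) holds and $\kappa_0>\min\{1,2\delta(D)\}$. There are a law $G$ satisfying (C3′) and a maximizer $w$ in (2.2) such that $A_w/J\le1$ near 0 and 1, and*

$$\|w\|^2\le\kappa_0D(G)\gamma_w(G).$$

**Proof.** Suppose $J$ vanishes at 0 and 1, $J'\in L^2$, and $J(u)\ge c\min(u,1-u)$. Then $Q'=1/J$ defines a law satisfying (C3′), with $g\circ Q=J$. We use this observation in both cases.

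*Case 1: $\kappa_0\ge1$.* Maximize $\int\log A_w$ over $\mathcal W$. The functional is bounded above, finite for $w\ne0$, and weakly upper semicontinuous by Fatou's lemma. So a maximizer $w$ exists.

Differentiating toward any $v\in\mathcal W$, by monotone convergence, gives $\int A_v/A_w\le1$. Take $J=A_w$. Then $D(G)=D_w(G)=1$ and $\gamma_w=\|w\|^2$.

*Case 2: $2\delta(D)<\kappa_0<1$.* Choose $\beta$ with $\delta(D)<\beta<\kappa_0/2$. There is a centered quantile function $Q_0$ with $\|Q_0\|=1$ and $D(Q_0)<\beta\nu_D$. Put

$$B=(A_{Q_0}-c_0)_+,\qquad z=-B'=Q_01\{B>0\},$$

where $c_0>0$ is so small that $m_0=D(Q_0)/\|z\|<\beta\nu_D$. The support $K$ of $B$ is a compact interval in $(0,1)$. Let $\chi:(0,1)\to[0,1]$ be Lipschitz, compactly supported, and equal to one on $K$.

For $\zeta>0$, maximize

$$\Psi_\zeta(w,\theta)=\beta\int\log y+(1-\beta)\log\theta-\zeta\int\frac\chi{y^2},\qquad y=A_w-\theta B,$$

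over $w\in\mathcal W$ and $\theta\ge0$ with $y\ge0$. This set is weakly compact. The functional is bounded above, upper semicontinuous, and finite when $w\ne0$ and $\theta>0$ is small. So a maximizer $(w,\theta)$ exists, and $\theta>0$.

Since $y$ is Hölder of order $1/2$, a zero of $y$ in $K$ would make the last integral infinite. Off $K$ we have $y=A_w$. Hence $y>0$ on $(0,1)$. Define $G$ by

$$Q'=\frac1J=\frac\beta y+\frac{2\zeta\chi}{y^3}.$$

Near the endpoints $J=A_w/\beta$, so $G$ satisfies (C3′) and $A_w/J\le1$ there.

The first-order conditions in $w$ and $\theta$ are

$$\int(A_v-A_w)Q'\le0\quad(v\in\mathcal W),\qquad \theta\int BQ'=1-\beta .$$

Differentiation is routine on the support of $\chi$, and is justified by monotone convergence elsewhere. Thus $w$ is a maximizer at $G$, and

$$D(G)=\int(y+\theta B)Q'=1+2\zeta\int\chi y^{-2}.$$

Let $\Psi^*$ be the supremum of $\Psi_0$ over feasible pairs with $\int\chi y^{-2}<\infty$. As $\zeta\downarrow0$, we have $\max\Psi_\zeta\uparrow\Psi^*$. At the maximizer, $\zeta\int\chi y^{-2}\le\Psi^*-\max\Psi_\zeta$. Therefore $D(G)\ge1$ and $D(G)\to1$.

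Put $s=-y'/\beta$, so that $w=\beta s+\theta z$. The law with quantile derivative $\beta/y$ has Fisher information $\|s\|^2$. Its dispersion is at most $D(G)$, because $\beta/y\le Q'$. Hence $\|s\|\ge\nu_D/D(G)$. On the other hand,

$$D(Q_0)\ge\langle w,Q_0\rangle=\int y\,dQ_0+\theta\|z\|^2\ge\theta\|z\|^2,$$

so $\|w-\beta s\|=\theta\|z\|\le m_0$.

For small $\zeta$, the difference $\beta\|s\|-m_0$ is positive and bounded away from zero. Expanding $\|w-\beta s\|^2\le\beta^2\|s\|^2$ gives

$$\|w\|^2\le2\beta\langle w,s\rangle .$$

Also, $\langle w,s\rangle\ge\|s\|(\beta\|s\|-m_0)$ is bounded away from zero.

Finally,
$$0\le\frac y\beta-J=\frac{2\zeta\chi y}{\beta(\beta y^2+2\zeta\chi)}\le C\sqrt{\zeta\chi},$$
and by (A.3) the variation of $w$ on the support of $\chi$ is bounded uniformly in $\zeta$. Since $\langle w,s\rangle=\int(y/\beta)\,dw$, we get $\gamma_w=\langle w,s\rangle-O(\sqrt\zeta)$. As $2\beta<\kappa_0$ and $D(G)\ge1$, the claim holds for small $\zeta$. □

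**Proof of Theorem 2.** For standard normal errors, $-J'=Q$. Every maximizer therefore has $\gamma_w=D(G)$, and (i) follows from (C.1) and the invariance of $\lambda_n$.

For (ii), take $G$ and $w$ from Lemma 4. It suffices to prove that

$$\Delta_n\le\frac{k\|w\|^2}{2\gamma_w}+o_p(k). \tag{C.2}$$

For any $w_n\in\mathcal W$,

$$\Delta_n\le n\{D(\varepsilon)-D_{w_n}(\varepsilon)\}+\sup_{f\in S}n\{D_{w_n}(\varepsilon)-D_{w_n}(\varepsilon-f)\}. \tag{C.3}$$

If $a<1/2$ and (C4) holds, let $w_n$ be a maximizer at $\varepsilon$. Then $w_n\to w$ in $L^2$ in probability, and Lemma 2 gives (C.2).

Now let $1/2<a<3/4$. Form $w_n$ by replacing $w$ with its average on each of $(0,n^{-1/2})$ and $(1-n^{-1/2},1)$. Then $0\le A_{w_n}\le A_w$, with $A_{w_n}=A_w$ outside these two intervals. Hence $w_n\in\mathcal W$, and for large $n$,
$$D(G)-D_{w_n}(G)=\int(A_w-A_{w_n})/J\le2n^{-1/2}.$$
Also $\sup|w_n|\le Mn^{1/4}$ and $w_n\to w$, so Lemma 2 bounds the last term of (C.3) by the right side of (C.2).

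It remains to bound the first term. By (A.3) and the Cauchy–Schwarz inequality, every $v\in\mathcal W$ satisfies

$$|A_v(u')-A_v(u)|\le CM\min\Big\{\frac{|u'-u|}{\sqrt{u(1-u)}},\ |u'-u|^{1/2}\Big\}.$$

Take $u=G(x)$, and let $u'$ be the empirical distribution function at $x$. Since $G$ has exponential tails,

$$E\sup_{v\in\mathcal W}|D_v(\varepsilon)-D_v(G)|\le C\int\min\{n^{-1/2},\sqrt{G(1-G)}\}\,dx=O(n^{-1/2}\log n).$$

The first term of (C.3) is thus $O_p(\sqrt n\log n)=o_p(k)$. □

**Proof of Corollary 1.** Theorem 2(i) forces $\liminf2c_n/k\ge1$. Apply Theorem 2(ii) with $2\delta(D)<\kappa_0<1$. □

**Proof of Theorem 1.** Theorem 2(i) gives $\kappa\ge1$. In cases (ii) and (iii), Theorem 2(ii) gives $\kappa\le1$. So $\kappa=1$ in all cases. Rescale $D$ so that $D(\Phi)=1$, where $\Phi$ is the standard normal law.

We interpolate toward the normal law by adding Gaussian noise, as in Stam (1959). Let $V$ be bounded and centered. Let $G_t$ be the law of $V+\sqrt tZ$, with variance $\sigma_t^2=\sigma^2(V)+t$.

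The heat equation gives $\partial_tQ_t=-J_t'/2$. Locally in $t>0$, this derivative is bounded by $C(1+|\Phi^{-1}|)$. Hence $\partial_tD_w(G_t)=\gamma_w(G_t)/2$, and $D(G_t)$ is locally Lipschitz in $t$.

At a point where $D(G_t)$ is differentiable, the curve $D_w(G_\cdot)$ of each maximizer $w$ touches it from below. All maximizers then share the value $\gamma(t)=2\partial_tD(G_t)>0$. With $y(t)=D(G_t)^2$, we have

$$y'(t)=D(G_t)\gamma(t)\quad\text{for almost every }t.$$

*Step 1: $D\le\sigma$.* Comparing (C.1) with (2.3) gives $y'\ge y/\sigma_t^2$ almost everywhere. Thus $y/\sigma_t^2$ is nondecreasing. Its limit as $t\to\infty$ is $D(\Phi)^2=1$, so $y\le\sigma_t^2$.

Letting $t\to0$ gives $D(V)\le\sigma(V)$. Bounded variables are dense in $L^2$, so we may now take $M=1$. In particular, a maximizer at $\Phi$ has $\|w\|\le1$ and $\langle w,\Phi^{-1}\rangle=1$. Hence $\Phi^{-1}\in\mathcal W$.

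*Step 2: $y'\le1$.* Fix a point $t$ of differentiability, and let $w_n$ be a maximizer at $\varepsilon$. By (F), (C.3) and Lemma 2,
$$\Delta_n\le\frac{|P\psi|^2}{2\gamma(t)}+o_p(k).$$
By (2.3), $\Delta_n/k\to D(G_t)/2$ in probability. Thus $|P\psi|^2/k\ge y'(t)-o_p(1)$. But $E|P\psi|^2/k\le n/(n-1)$, because $M=1$. So $y'(t)\le1$.

*Step 3: equality.* By the two steps, $\sigma_t^2-y(t)$ is nonnegative and nondecreasing. Since $\Phi^{-1}\in\mathcal W$,

$$\sigma_t^2-y(t)\le\|Q_t\|^2-\langle\Phi^{-1},Q_t\rangle^2\le\|Q_t-\sqrt t\,\Phi^{-1}\|^2 .$$

Fix $u$, and put $z=\Phi^{-1}(u)$ and $x_t=Q_t(u)-\sqrt tz$. Then $|x_t|\le\sup|V|$, and

$$u=E\Phi\Big(z+\frac{x_t-V}{\sqrt t}\Big)=u+\frac{\Phi'(z)x_t}{\sqrt t}+O(t^{-1}).$$

So $x_t\to0$ as $t\to\infty$, and dominated convergence gives $\sigma_t^2-y(t)\to0$.

A nonnegative nondecreasing function that tends to zero vanishes identically. Letting $t\to0$ gives $D(V)=\sigma(V)$, and density of the bounded variables gives $D=\sigma$. □

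**Proof of Theorem 3.** The function $\rho$ is convex and lies between $\omega^2x^2$ and $(\omega^{-1/4}/2+\omega^2)x^2$. So $D_\omega$ is a quotient of an Orlicz norm and satisfies (C1). By (2.4), $\rho_1'$ reaches its final value at a point

$$x_\omega\le\int_0^\infty\frac{4\omega\,dv}{\pi(4\omega^2+v^2)}+\omega^{1/8}=1+\omega^{1/8}.$$

*Step 1: the index.* Clearly $D_\omega\ge\omega\sigma$. Along two-point laws with unit variance and $E|X|\to0$, the term $\rho_1$ becomes negligible. Hence $\mu_{D_\omega}=\omega$.

If $E\rho(X)=1$, then $E(|X|-x_\omega)_+\le\omega^{1/8}$. As $\omega\to0$, such laws are tight, and their limit points are supported on $[-1,1]$. Fisher information is weakly lower semicontinuous. On $[-1,1]$ it is at least $\pi^2$, by Wirtinger's inequality for $\sqrt g$. Hence $\liminf\nu_{D_\omega}\ge\pi$, and

$$\delta(D_\omega)\le\{1+o(1)\}\omega/\pi. \tag{C.4}$$

*Step 2: the statistic.* By invariance, assume that $E\rho(\varepsilon_1)=1$ and $E\rho'(\varepsilon_1)=0$. Put

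$$T^2=E\rho'(\varepsilon_1)^2,\qquad \gamma=E\rho''(\varepsilon_1),\qquad \Lambda=E\varepsilon_1\rho'(\varepsilon_1).$$

We claim that

$$2\lambda_n/k\ge T^2/(\gamma\Lambda)-o_p(1). \tag{C.5}$$

Let $\hat s=D_\omega(\varepsilon)$, and let $\hat b$ be the associated location. Then $(\hat b,\hat s)\to(0,1)$ in probability, by continuity of $D_\omega$ and strong convexity of $\rho$. The residuals $x_i=(\varepsilon_i-\hat b)/\hat s$ satisfy $\sum\rho(x_i)=n$.

For a bounded function $\phi$, put $f=P(\phi(\varepsilon_i))_{i\le n}$. Then $|f|_\infty\prec\sqrt{k/n}$. Since $\rho'$ is Lipschitz, (A.1) and (A.2) give

$$|f|^2/k\xrightarrow{p}\operatorname{var}\phi,\qquad \sum\rho'(x_i)f_i/k\xrightarrow{p}\operatorname{cov}(\rho',\phi).$$

Taylor's formula gives

$$\sum\rho(x_i-f_i)=n-\sum\rho'(x_i)f_i+\omega^2|f|^2+\frac1{\hat s}\int R_{\hat b+\hat sq}(\hat sf)\rho_1''(q)\,dq .$$

Here $\rho_1''$ is bounded and supported in $[-2,2]$, and $\int_{-3}^3Z_q\,dq=o_p(k)$ by Lemma 1. The last two terms therefore sum to $\gamma|f|^2/2+o_p(k)$. Thus

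$$\sum\rho(x_i-f_i)=n-k\{\operatorname{cov}(\rho',\phi)-\gamma\operatorname{var}(\phi)/2\}+o_p(k).$$

As $\phi\to\rho'/\gamma$ in $L^2(G)$, the expression in braces tends to $T^2/(2\gamma)$.

The derivative of $t\mapsto\sum\rho\{e^t(x_i-f_i)\}$ is $n\{\Lambda+o_p(1)\}$, uniformly for $0\le t\le Ck/n$. Fix $0<c<T^2/(2\gamma\Lambda)$. For a suitable $\phi$, this sum is at most $n$ at $t=ck/n$, with probability tending to one. On that event $D_\omega(\varepsilon-\hat sf)\le\hat se^{-ck/n}$, so $\lambda_n\ge ck$. This proves (C.5).

*Step 3: a bound free of $G$.* Convexity gives $x\rho_1'\ge\rho_1$, so $\rho'^2\ge\rho_1'^2+4\omega^2\rho$. Taking means gives $T^2\ge E\rho_1'^2+4\omega^2$. By (2.4),

$$\gamma\le\min\Big\{\frac{\pi+2\omega}{4\omega}T^2,\ 2\omega^{-1/4}\Big\}.$$

Also $x\rho'-2\rho\le x\rho_1'-\rho_1\le x_\omega|\rho_1'|$, so $\Lambda\le2+2T$.

If $T\le\omega^{1/4}$, the first bound on $\gamma$ gives $T^2/(\gamma\Lambda)\ge\kappa_\omega$. If $T>\omega^{1/4}$, the second gives $T^2/(\gamma\Lambda)\ge\omega^{3/4}/8$, which exceeds $\kappa_\omega$ for small $\omega$. With (C.5), this proves the lower bound.

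Theorem 2(ii), applied to a design of nearly equal bins with $1/2<a<3/4$, now forces $2\delta(D_\omega)\ge\kappa_\omega$. Together with (C.4), this gives $\delta(D_\omega)\sim\omega/\pi$. □
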